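# Exact Reachability and Sharp Convergence Limits for Stochastic Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a nonholonomic system can reach a goal when its noise does not vanish there. We first show that a driftless bracket-generating system with bounded inputs, driven by one Brownian motion through a complete vector field, can be steered exactly to any state in almost surely finite time. We then derive three sharp limits for a vehicle with heading noise $\sigma>0$, turning rate at most $\bar\omega$, and isotropic position noise $s|\mathbf x|$ near the goal.

In dimension $d=2,3$, the supremum of the mean-square decay rates is $\sigma^2-(d-1)s^2+\bar\omega^2/((d-1)(\sigma^2+s^2))$ when the speed is unrestricted. With bounded speed in the plane, the least expected time to remove a small lateral error $\rho$ has order $\rho^{2/3}$, which is shorter than without noise. With bounded speed in space, the goal is never reached. For $\bar\omega>0$ the best convergence there is doubly exponential, with exponent exactly $\bar\omega^2/(2(\sigma^2+s^2))$.

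## 1 Introduction

A stochastic control Lyapunov function (CLF) certifies both stability and a rate of convergence. In the work of Zheng and Zhu [1], such a function is obtained by dynamic feedback linearization and minimum projection [2], and is then combined with barrier functions in a sampled-data model predictive controller (MPC). Their analysis aims at mean-square exponential stability. Their example is a wheeled robot whose position noise vanishes at the goal, while its heading noise persists and its turning rate is bounded. We ask how far any controller can improve on exponential convergence for this robot.

For stochastic nonholonomic systems, Wu and Liu [3] obtain almost sure exponential regulation, and Gao and Yuan [4] obtain finite-time regulation. In both designs the noise vanishes at the target. Barbu and Tubaro [5] reach zeros of the diffusion coefficient with high probability by using a large gain. Krstić et al. [6] achieve finite-time parking without noise. Nishimura et al. [7] and Elamvazhuthi [8] inject noise to obtain asymptotic stability. Optimal and arbitrary mean-square rates for linear systems are studied in [9, 10]. We are not aware of earlier results on exact reachability, or on optimal rates, for nonholonomic systems with bounded inputs and persistent noise.

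Our lower bounds come from the lateral error, whose dynamics do not contain the speed. The longitudinal error acts on it as a virtual input that multiplies the steering and the noise by the same factor. The lateral error has one dimension in the plane, where noise can carry it to zero, and two in space, where noise cannot. The matching CLFs hold the virtual input at its best value.

The paper makes four contributions.

- Exact reachability with probability one is proved for driftless bracket-generating systems with one complete noise field, together with the order of the time needed (Theorem 1).
- The optimal mean-square rate of the vehicle is computed. It bounds every controller, and it is approached when the speed may grow linearly with the distance (Theorem 2).
- In the plane, a bounded static feedback that never steers parks the vehicle in finite expected time. This time is optimal up to a constant factor near the goal (Theorem 3).
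- In space, parking with bounded inputs is impossible. The optimal doubly exponential rate is found, and is attained when $\bar\omega>0$ (Theorem 4).

Section 2 treats general driftless systems. Section 3 proves the lower bounds for vehicles, and Section 4 constructs the CLFs that attain them, in the absence of obstacles. Section 5 returns to the robot of [1]. Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 2 Exact Reachability for Stochastic Driftless Affine Systems

Let the safe set $X$ be a connected $n$-dimensional manifold without boundary, such as a connected open subset of $\mathbb R^n$. On $X$ we study the Stratonovich system

$$d\xi=\sum_{i=1}^m u_i\,g_i(\xi)\,dt+h(\xi)\circ dW,\qquad |u_i|\le1,\tag{1}$$

where $W$ is a scalar Brownian motion and the inputs are progressively measurable. We make two assumptions.

- **(A1)** The fields $h,g_1,\dots,g_m$ are smooth and bracket generating on $X$.
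- **(A2)** The field $h$ is complete: its flow $e^{wh}:X\to X$ is defined for all $w\in\mathbb R$.

A *word* is a finite composition of *letters* $e^{lh}$ with $l\in\mathbb R$ and $e^{\pm lg_i}$ with $l>0$. By the Chow–Rashevskii theorem [11], any two points of $X$ are joined by a word.

Fix a target $\xi^*$. Give $h$ weight 1 and each $g_i$ weight 2. The graded approximation theorem [12, 13] provides coordinates centred at $\xi^*$ and positive integers $\alpha_j$ with the following property. For the dilations $\Delta_\varepsilon z=(\varepsilon^{\alpha_j}z_j)_j$, the fields

$$h^\varepsilon=\varepsilon(\Delta_{1/\varepsilon})_*h,\qquad g_i^\varepsilon=\varepsilon^2(\Delta_{1/\varepsilon})_*g_i\tag{2}$$

converge in $C^\infty_{\rm loc}(\mathbb R^n)$, as $\varepsilon\to0$, to complete bracket-generating fields $\hat h,\hat g_i$. Put $\|z\|=\max_j|z_j|^{1/\alpha_j}$.

We *execute* a word with gate $\eta>0$ one letter at a time. Let $w_t$ be the increment of $W$ since the current letter began.

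- For $e^{lh}$, keep $u=0$ until $w_t=l$.
- For $e^{\pm lg_i}$, apply $u_i=\pm\mathbf 1\{|w_t|\le\eta\}$ until this input has been on for total time $l$. Then keep $u=0$ until $w_t=0$.

Moving only while the noise is favourable is the idea behind photon nudging of microswimmers [14]. We apply it at a sequence of shrinking scales.

**Lemma 1.** *Let a word take $\xi_0$ into an open set $O$. For small $\eta$, its execution from any point near $\xi_0$ stays in $X$ and ends in $O$ almost surely. The end point depends on the fields only in a compact neighbourhood of the path of the word, and it remains in $O$ under $C^2$-small changes of the fields there. The law of the duration $\tau$ depends only on the word and on $\eta$, and $E\tau^{1/3}<\infty$.*

*Proof.* During a letter, the Doss–Sussmann transformation [15] gives $\xi_t=e^{w_th}(y_t)$, where

$$\dot y=\sum_i u_i\,\big((e^{-w_th})_*g_i\big)(y).$$

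Hence a letter $e^{lh}$ is executed exactly. During a letter $e^{\pm lg_i}$, the point $y$ moves for total time $l$, and only while $|w_t|\le\eta$. Its velocity at those times is $\pm g_i(y)+O(\eta)$, and $\xi=y$ when the letter ends. Gronwall's inequality gives the claims on the end point, uniformly over Brownian paths. By (A2), $\xi_t\in X$ throughout.

Brownian hitting times have tails $O(t^{-1/2})$, so their moments of order $1/3$ are finite. This covers the letters $e^{lh}$.

For the other letters, divide time into independent cycles in which $w$ leaves $(-\eta,\eta)$ and then returns to $0$. Their lengths $\tau_j$ satisfy $E\tau_j^{1/3}<\infty$. Let $J$ be the first index at which the times taken to leave $(-\eta,\eta)$ add up to at least $l$. Then $EJ<\infty$, and the letter is finished by the end of cycle $J$. Subadditivity of $t^{1/3}$ and Wald's identity bound the required moment by $EJ\cdot E\tau_1^{1/3}$. ∎

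**Theorem 1.** *Assume (A1) and (A2), and let $T$ be the first time at which $\xi_t=\xi^*$.*

*a. From every $\xi_0\in X$, some control keeps the solution of (1) in $X$ and gives $T<\infty$ almost surely.*

*b. There are $C,\varepsilon_0>0$ such that, for $0<\|\xi_0\|\le\varepsilon_0$, this control can be chosen to satisfy*
$$P\{T>M\|\xi_0\|^2\}\le CM^{-1/3}\quad\text{for all }M\ge1.$$
*For the same initial states and $M$, every control satisfies $P\{T\le\|\xi_0\|^2/M\}\le C/M$.*

*Proof.* Rescale the state by $\Delta_{1/\varepsilon}$, time by $\varepsilon^{-2}$ and Brownian increments by $\varepsilon^{-1}$. This turns (1) into the same system with the fields (2) and the same input bounds.

Every point of $Q=\{\|z\|\le1\}$ is taken to $0$ by a word in $\hat h,\hat g_i$. By Lemma 1 and compactness, there are $\varepsilon_0>0$ and finitely many words and gates with the following property. For every $\varepsilon\le\varepsilon_0$ and $z\in Q$, one of them, selected measurably in $z$ and executed with the fields (2), ends in $\{\|z\|\le1/2\}$. The state may leave the chart while $u=0$, but this does not affect the end point.

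Let $\varepsilon=\|\xi_0\|\le\varepsilon_0$. In stage $j=0,1,\dots$, apply this step at scale $2^{-j}\varepsilon$. The stage lasts $4^{-j}\varepsilon^2\tau^{(j)}$, where $E(\tau^{(j)})^{1/3}\le C$. The total duration $T'$ therefore satisfies

$$E(T')^{1/3}\le C\sum_j(4^{-j}\varepsilon^2)^{1/3}\le C\varepsilon^{2/3}.\tag{3}$$

During stage $j$ we have $\xi_t=e^{w_th}(y_t)$ with $\|y_t\|\le C2^{-j}\varepsilon$. Since $W$ is continuous at the finite time $T'$, we also have $w_t\to0$ as $t\uparrow T'$. Thus $\xi_{T'}=\xi^*$, and we put $u=0$ afterwards. Markov's inequality and (3) give the first bound in b. For a general $\xi_0$, first execute a word that ends in $\{\|\xi\|<\varepsilon_0\}$. This proves a.

Under any control, the rescaled process starts at Euclidean distance at least $1$ from $0$. Within distance $1/2$ of its starting point, its Itô coefficients are bounded uniformly in small $\varepsilon$. By Doob's inequality, it leaves that ball by time $1/M$ with probability at most $C/M$. ∎

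Proposition 3 below shows that Theorem 1 fails for noise of rank two.

## 3 Lower Bounds for Vehicles with Heading Noise

### 3.1 Lateral Error through Minimum Projection

Let $d\in\{2,3\}$. The position $\mathbf x\in\mathbb R^d$ and the unit heading $\mathbf e$ obey

$$\begin{aligned}d\mathbf x&=v\,\mathbf e\,dt+\nu\,dB,\qquad \nu=s\min(|\mathbf x|,r_g),\\ d\mathbf e&=\big(\boldsymbol\omega-\tfrac{d-1}{2}\sigma^2\mathbf e\big)dt+\sigma(I-\mathbf e\mathbf e^T)\,dW.\end{aligned}\tag{4}$$

Here $B$ and $W$ are independent $d$-dimensional Brownian motions, $\sigma>0$, $s\ge0$ and $0<r_g<\infty$. Fix $\bar v>0$ and $\bar\omega\ge0$. A progressively measurable control is *admissible* if

$$|v|\le\bar v,\qquad|\boldsymbol\omega|\le\bar\omega,\qquad\boldsymbol\omega\perp\mathbf e.$$

The goal is $\mathbf x=0$ with free heading, and $T$ denotes its hitting time. For $d=2$ this is the robot of [1], with $\sigma=\sigma_3$ and $s=\sigma_1/r_g=\sigma_2/r_g$. We write

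$$r=|\mathbf x|,\quad a=\mathbf x\cdot\mathbf e,\quad\mu=a/r,\quad\mathbf y=\mathbf x-a\mathbf e,\quad\rho=|\mathbf y|,\quad\bar\sigma^2=\sigma^2+s^2.$$

The generator is $\mathcal L=v\,\partial_a+\mathcal L_0$, where

$$\partial_a=\mathbf e\cdot\nabla_{\mathbf x},\qquad\mathcal L_0=\boldsymbol\omega\cdot\nabla_{\mathbf e}+\tfrac12\nu^2\Delta_{\mathbf x}+\tfrac12\sigma^2\Delta_{\mathbf e},$$

and derivatives in $\mathbf e$ are taken on the sphere. Let $\Gamma\varphi=\nu^2|\nabla_{\mathbf x}\varphi|^2+\sigma^2|\nabla_{\mathbf e}\varphi|^2$, so that $\mathcal LF(\varphi)=F'\mathcal L\varphi+\frac12F''\Gamma\varphi$.

The lateral error $\rho=\min_l|\mathbf x+l\mathbf e|$ is a minimum projection along the speed input. Itô's formula for $\rho^2=r^2-a^2$ gives

$$d\rho^2=\big(-2a\,\mathbf y\cdot\boldsymbol\omega-\sigma^2\rho^2+(d-1)A\big)dt+2\mathbf y\cdot(\nu\,dB-\sigma a\,dW),\tag{5}$$

where $A=\sigma^2a^2+\nu^2$. The speed does not appear, and $\Gamma(\rho^2)=4\rho^2A$. Moreover,

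$$\sigma^2a^2\le A\le\bar\sigma^2a^2+s^2\rho^2,\quad\text{with equality on the right if }r\le r_g.\tag{6}$$

### 3.2 Mean-Square Rate

**Definition 1.** A number $\lambda$ is an *achievable mean-square rate* if there are $C_0,\delta>0$ such that, from every state with $r_0\le\delta$, some control gives

$$Er_t^2\le C_0e^{-\lambda t}r_0^2\quad\text{for all }t\ge0.$$

In this definition the speed bound is relaxed to $E\int_0^tv^2d\tau<\infty$ for all $t$. The turning bound is kept.

**Proposition 1.** *Every achievable mean-square rate satisfies*

$$\lambda\le\lambda^*:=\sigma^2-(d-1)s^2+\frac{\bar\omega^2}{(d-1)\bar\sigma^2}.\tag{7}$$

*Proof.* Fix $1<p<2$, and put

$$q=p+d-3>0,\qquad\lambda_p=\frac p2\Big(\sigma^2-qs^2+\frac{\bar\omega^2}{q\bar\sigma^2}\Big).$$

For $S=\rho^2+\varepsilon^2$ we have $(p-2)\rho^2/S\ge p-2$, so (5) gives

$$\mathcal LS^{p/2}\ge\tfrac p2S^{p/2-1}\big(-2\bar\omega|a|\rho-\sigma^2\rho^2+qA\big).$$

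Use (6) and minimize over $|a|$. The result is

$$\mathcal LS^{p/2}\ge-\big(\lambda_p+C\mathbf 1\{r>r_g\}\big)\rho^2S^{p/2-1}.$$

Apply Itô's formula to $e^{\lambda_pt}S^{p/2}$. The stochastic integrand is $O(r^p)$ and $E\sup_{\tau\le t}r_\tau^2<\infty$, so the stochastic integral is a martingale. Let $\varepsilon\to0$ and use $\rho^p\mathbf 1\{r>r_g\}\le r_g^{p-2}r^2$ to get

$$e^{\lambda_pt}E\rho_t^p\ge\rho_0^p-C\int_0^te^{\lambda_p\tau}Er_\tau^2\,d\tau.$$

Now take $\mathbf x_0\perp\mathbf e_0$, so that $\rho_0=r_0$, and use the control in Definition 1. For fixed $t$ the integral is $O(r_0^2)$, while $E\rho_t^p\le(C_0e^{-\lambda t})^{p/2}r_0^p$ by Jensen's inequality. Dividing by $r_0^p$ and letting $r_0\to0$ yields

$$C_0^{p/2}e^{(\lambda_p-p\lambda/2)t}\ge1\quad\text{for all }t.$$

Hence $\lambda\le2\lambda_p/p$, and we let $p\uparrow2$. ∎

### 3.3 Parking Time in the Plane

For $d=2$, let $\mathbf e^\perp$ be $\mathbf e$ rotated by $\pi/2$, and put $b=\mathbf x\cdot\mathbf e^\perp$. Then $\rho=|b|$.

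**Proposition 2.** *Let $d=2$. There is $c>0$ such that, for $0<r_0\le1$, every admissible control satisfies*

$$P\{T\ge c\,(r_0+\rho_0^{2/3})\}\ge\tfrac12.$$

*Proof.* The speed does not enter $db$, and all Itô coefficients of $b$ are $O(r)$. For $t\le1$, Gronwall's inequality gives $Er_t^2\le C(r_0^2+t^2)$. Doob's inequality then gives

$$E\sup_{\tau\le t}|\mathbf x_\tau-\mathbf x_0|^2\le C(t^2+tr_0^2),\qquad E\sup_{\tau\le t}|b_\tau-b_0|^2\le Ct(r_0^2+t^2).$$

On $\{T\le t\}$ the two suprema are at least $r_0^2$ and $\rho_0^2$. Take $t=\eta\max(r_0,\rho_0^{2/3})$ with $\eta\le1$. Use the first estimate if the maximum is $r_0$, and the second otherwise. In both cases $P\{T\le t\}\le C\eta$, and it remains to choose $\eta$ small. ∎

### 3.4 Pathwise Rate in Space

For $d=3$ and $\ell=\log(1/\rho)$, the terms containing $A$ cancel in the drift, and (5) gives

$$\mathcal L\ell=\frac{a\,\mathbf y\cdot\boldsymbol\omega}{\rho^2}+\frac{\sigma^2}2,\qquad\Gamma\ell=\frac A{\rho^2}.\tag{8}$$

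**Proposition 3.** *Let $d=3$ and $\mathbf x_0\ne0$. Under every admissible control, almost surely $T=\infty$ and*

$$\limsup_{t\to\infty}\frac1t\log\log\Big(3+\frac1{r_t}\Big)\le\Lambda:=\frac{\bar\omega^2}{2\bar\sigma^2}.\tag{9}$$

*Proof.* Fix $0<\gamma<1$ and put $k=|a|/\rho$. For $\ell\ge1$, (8) gives

$$\mathcal L\ell^\gamma\le\gamma\ell^\gamma\Big[\frac{\bar\omega k}{\ell}-\frac{(1-\gamma)A}{2\rho^2\ell^2}\Big]+\frac{\sigma^2}2.$$

If $r\le r_g$, then $A/\rho^2\ge\bar\sigma^2k^2$. Maximizing over $k/\ell$ bounds the bracket by $\Lambda/(1-\gamma)$. If $r>r_g$, then $k/\ell\to\infty$ uniformly as $\rho\to0$. Since $A/\rho^2\ge\sigma^2k^2$, the bracket is then negative for $\rho\le\rho_1$, where $\rho_1<1/3$ is a small constant.

Let $F\ge0$ be a smooth function of $\rho>0$ that equals $\ell^\gamma$ for $\rho\le\rho_1$ and is constant for $\rho\ge1$. By the preceding bounds and (5), every $\alpha>\gamma\Lambda/(1-\gamma)$ satisfies

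$$\mathcal LF\le\alpha F+C(1+r^2).$$

Suppose that $\rho_0>0$. Since $v$ and $\nu$ are bounded, $Er_t^2\le C(1+t^2)$. Stop $e^{-\alpha t}F$ at the first time $\tau_j$ at which it reaches $j$. Then

$$jP\{\tau_j<\infty\}\le F(\rho_0)+C\int_0^\infty e^{-\alpha t}(1+t^2)\,dt<\infty.$$

Thus $\sup_te^{-\alpha t}F(\rho_t)<\infty$ almost surely. In particular $\rho$ never vanishes. Since $r\ge\rho$, the upper limit in (9) is at most $\alpha/\gamma$. Let $\alpha\downarrow\gamma\Lambda/(1-\gamma)$, and then let $\gamma\downarrow0$.

Suppose finally that $\rho_0=0$. The process $\rho$ cannot vanish on an interval before $T$, since (5) would read $0=2A\,dt$ there, with $A\ge\sigma^2r^2>0$. So almost surely $\rho>0$ at some rational time before $T$. Apply the argument conditionally from each rational time. ∎

## 4 Design of Stochastic CLFs Attaining the Bounds

Each CLF below is built from the lateral error and a penalty that is flat on a chosen surface. On the surface the lateral dynamics decide the sign of the generator, and away from it the speed does. The CLFs are $C^2$ away from the goal.

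### 4.1 Optimal Mean-Square Rate

For $0\le\chi<1$ define

$$z=\mu-\chi,\qquad R^2=\rho^2+r^2z^4,\qquad\boldsymbol\omega=\bar\omega\,\mathbf y/R.\tag{10}$$

Since $R\ge\rho$ and $R>0$ for $\mathbf x\neq0$, this steering law is admissible and smooth there.

**Theorem 2.** *For $d=2,3$, the supremum of the achievable mean-square rates is $\lambda^*$. Every $\lambda<\lambda^*$ is achieved from all initial states by a static feedback with $|v|\le Cr$, where $C$ depends on $\lambda$.*

*Proof.* By Proposition 1, only the second statement needs proof. Put $k=\bar\omega/((d-1)\bar\sigma^2)$ and $\chi=k/\sqrt{1+k^2}$. Use (10) with

$$V=R^2,\qquad v=-Krz.$$

Then $cr^2\le V\le Cr^2$. From $\partial_a\rho^2=0$, $\partial_ar=\mu$ and $\partial_a\mu=(1-\mu^2)/r$ we obtain

$$v\,\partial_aV=-2Kr^2z^4(2-\mu^2-\chi\mu)\le-2K(1-\chi)r^2z^4.$$

Where $z=0$, the function $V$ agrees with $\rho^2$ to second order, $a=k\rho$, and $\mathbf y\cdot\boldsymbol\omega=\bar\omega\rho$. There (5) and (6) give

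$$\mathcal L_0V\le\big(-2k\bar\omega-\sigma^2+(d-1)(\bar\sigma^2k^2+s^2)\big)\rho^2=-\lambda^*V.$$

The quotient $(\mathcal L_0V+\lambda V)/r^2$ is a continuous function of $(\mathbf x/r,\mathbf e,\nu/r)$, which ranges over a compact set. It is negative where $z=0$. Hence $\mathcal LV\le-\lambda V$ for all $\mathbf x\ne0$ when $K$ is large.

The Itô coefficients of $\log r$ are bounded, so the solution does not reach $\mathbf x=0$. Localization and Fatou's lemma give $EV_t\le e^{-\lambda t}V_0$. ∎

### 4.2 From Local to Global Convergence

The next two designs are local. Following Khasminskii [16], we make them global through recurrence.

**Lemma 2.** *Let an admissible feedback be smooth for small $r>0$ and satisfy $v\mu<0$ whenever $\mu=\pm1$. It agrees near the goal with an admissible feedback that is smooth on $\{\mathbf x\ne0\}$ and has the following property. For every $\delta>0$, the expected time to reach $\{r\le\delta\}$ is bounded on bounded sets of initial states.*

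*Proof.* Use a smooth cutoff in $r$ to blend the feedback with $v=-\bar v\mu$, $\boldsymbol\omega=0$. Convex combinations preserve admissibility and the sign condition. For large $r$,

$$\mathcal Lr=-\bar v\mu^2+O(1/r),\qquad\mathcal L\mu^2=\sigma^2(1-d\mu^2)+O(1/r).$$

Therefore $\mathcal L\big(r-\bar v\mu^2/(d\sigma^2)\big)\le-\bar v/(2d)$ for $r\ge r_1$, where $r_1>\delta$ is large. The expected time to reach $\{r\le r_1\}$ is thus bounded on bounded sets.

On the compact set $\{\delta\le r\le r_1+1\}$, consider $\varphi=r+\varepsilon\mu$. If $s>0$, take $\varepsilon=0$, so that $\Gamma\varphi>0$. If $s=0$, take a small $\varepsilon\in(0,1/4)$. Then $\Gamma\varphi$ vanishes only at $\mu=\pm1$, where $\mathcal L\varphi=v\mu+O(\varepsilon)<0$. In both cases, for large $j$, the function $\psi=e^{-j\varphi}$ satisfies

$$\mathcal L\psi=j\psi\big(\tfrac j2\Gamma\varphi-\mathcal L\varphi\big)\ge c>0.$$

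So the exit time from this set has bounded mean, and $\psi$ is a submartingale until then. We have $\psi\ge e^{-j(r_1+1/4)}$ for $r\le r_1$, and $\psi\le e^{-j(r_1+3/4)}$ for $r=r_1+1$. Hence, from $r\le r_1$, the exit occurs at $r=\delta$ with probability bounded below. Repeated trials and the strong Markov property finish the proof. ∎

### 4.3 Finite-Time Parking in the Plane

This design makes the CLF concave in the direction of the noise wherever the input has no effect, an idea due to Nishimura et al. [7].

**Theorem 3.** *Let $d=2$. There is an admissible static feedback, smooth on $\{\mathbf x\ne0\}$ and with $\boldsymbol\omega\equiv0$, under which the goal is stable in probability and $ET<\infty$ from every state. For $0<r_0\le1$,*

$$c\,(r_0+\rho_0^{2/3})\le\inf_{\text{admissible controls}}ET\le C\,(r_0+\rho_0^{2/3}),$$

*and this feedback achieves the upper bound.*

*Proof.* The lower bound follows from Proposition 2. For a constant $M$ to be chosen, put $\tilde b=b/M$ and

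$$N=(a^6+\tilde b^4)^{1/6},\qquad z=a-\frac N2,\qquad V=(\tilde b^2+|z|^3)^{1/3},\qquad v=-\frac{2\bar v}3\,\frac zN.\tag{11}$$

Set $v=0$ at the goal. Since $|z|\le3N/2$, we have $|v|\le\bar v$. Also $va<0$ when $b=0$ and $a\neq0$, so Lemma 2 applies. Away from the origin $V$ is positive and $C^2$. Both $V$ and $N$ have degree one under the dilations $(a,b)\mapsto(ta,t^{3/2}b)$.

For $r\le r_g$ and $\boldsymbol\omega=0$, the generator acts on functions of $(a,b)$ as

$$\mathcal L=v\partial_a+\tfrac{\sigma^2}2(b\partial_a-a\partial_b)^2+\tfrac{s^2}2(a^2+b^2)(\partial_a^2+\partial_b^2).$$

The part of $\mathcal LV$ of degree zero is

$$G=vV_a+\frac{\bar\sigma^2}{2M^2}\,a^2V_{\tilde b\tilde b}.$$

The other terms are multiples of $aV_a$, $bV_b$, $abV_{ab}$, $a^2V_{aa}$, $b^2V_{bb}$ and $b^2V_{aa}$. They have degree at least one, so $\mathcal LV=G+O(N)$ near the origin.

We have $\partial_az=1-a^5/(2N^5)\ge1/2$. Therefore

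$$vV_a=-\frac{2\bar v\,|z|^3\,\partial_az}{3NV^2}<0\quad\text{unless }z=0.$$

Where $z=0$, both $a$ and $\tilde b$ are nonzero, and $V$ agrees with $|\tilde b|^{2/3}$ to second order. There

$$a^2V_{\tilde b\tilde b}=-\tfrac29a^2|\tilde b|^{-4/3}<0.$$

As functions of $(a,\tilde b)$, these two expressions do not depend on $M$. By compactness, $G<0$ on $\{N=1\}$ for large $M$. By homogeneity, there are $c_1>0$ and $\delta_0\in(0,1)$ with

$$\mathcal LV\le-c_1\quad\text{for }0<r\le\delta_0.$$

Let $\tau$ be the exit time from $\{0<r<\delta_0\}$. Itô's formula and localization give $c_1E\tau+EV_\tau\le V_0$. So the exit occurs at $r=\delta_0$ with probability at most $CV_0$. The same argument with smaller radii gives stability in probability.

Choose $\delta$ so that this probability is at most $1/2$ for $r_0\le\delta$. By Lemma 2 and repeated trials, $ET$ is bounded on bounded sets. For $r_0<\delta_0$ it follows that

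$$ET\le V_0/c_1+CV_0\le C(r_0+\rho_0^{2/3}).$$

For $\delta_0\le r_0\le1$, the bound follows from the boundedness of $ET$. ∎

**Remark 1.** Without noise, $|\dot b|\le\bar\omega(r_0+\bar vt)$. Removing a small, purely lateral error $\rho_0$ then takes time at least $c\rho_0^{1/2}$. For small errors, a noisy vehicle that cannot steer therefore parks faster on average than a noiseless one that can.

### 4.4 Doubly Exponential Convergence in Space

**Theorem 4.** *Let $d=3$ and $\bar\omega>0$. There is an admissible static feedback, smooth on $\{\mathbf x\ne0\}$, under which the goal is stable in probability and, from every $\mathbf x_0\ne0$, almost surely $r_t\to0$ and*

$$\lim_{t\to\infty}\frac1t\log\log\frac1{r_t}=\Lambda=\frac{\bar\omega^2}{2(\sigma^2+s^2)}.$$

*No admissible control reaches the goal, or exceeds this exponent, with positive probability.*

*Proof.* The last statement is Proposition 3. For small $r$, put

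$$L=\log\frac1r,\qquad\kappa=\frac{\bar\omega}{\bar\sigma^2},\qquad\chi(r)=\frac{\kappa L}{\sqrt{1+\kappa^2L^2}}.$$

Use (10) with this $\chi$, and take $v=-\bar vz/2$. Since $|z|\le2$ and $0<\chi<1$, Lemma 2 applies. Let $H=\log(1/R)$ and fix $0<\gamma<1/2$. We first prove that, uniformly as $r\to0$,

$$\frac{\mathcal LH}H-\frac{(1+\gamma)\,\Gamma H}{2H^2}\ge(1-\gamma)\Lambda-o(1).\tag{12}$$

*a. Preliminary estimates.* The quantity $1-\chi$ has order $L^{-2}$. Either $|z|\ge(1-\chi)/2$ or $1-\mu^2\ge(1-\chi)/2$. Hence

$$cL^{-8}\le R^2/r^2\le17,\qquad H=L+O(\log L).\tag{13}$$

Let $\Pi=r^2z^4$ and $\epsilon=-r\chi'(r)=\kappa(1+\kappa^2L^2)^{-3/2}$. Differentiation gives

$$\partial_aR^2=\partial_a\Pi=2rz^3\big(2-\mu^2-(\chi-2\epsilon)\mu\big).$$

For small $r$ we have $0\le\chi-2\epsilon\le\chi$, so the last factor is at least $1-\chi$. Thus

$$v\,\partial_aH\ge\frac{c\,z^4}{rL^2}.\tag{14}$$

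The operators $\mathcal L_0$ and $\Gamma$ are built from $r\nabla_{\mathbf x}$ and $\nabla_{\mathbf e}$ with bounded coefficients. The first two such derivatives of $z$ and of $\log r$ are bounded. It follows that

$$|\mathcal L_0\Pi|+\sqrt{\Gamma\Pi}\le Cr^2z^2,\qquad|\mathcal L_0\rho^2|+\sqrt{\Gamma(\rho^2)}\le Cr^2.\tag{15}$$

Together with (13), this gives $|\mathcal L_0H|+\Gamma H\le CL^{16}$.

*b. The region $|z|\ge r^{1/8}$.* Here (14) gives $\mathcal LH\ge cr^{-1/2}L^{-2}-CL^{16}$. The left side of (12) tends to $+\infty$.

*c. The region $|z|<r^{1/8}$.* Call a term negligible if it is $O(r^{1/8}L^C)$. Here $\rho^2/r^2=1-\chi^2+O(r^{1/8})$ has order $L^{-2}$. Up to negligible terms, $a/\rho=\kappa L$ and $\mathbf y\cdot\boldsymbol\omega/\rho=\bar\omega$.

Write $H=\ell-\frac12\log(1+\Pi/\rho^2)$. By (15), the differences $\mathcal L_0H-\mathcal L_0\ell$ and $\Gamma H-\Gamma\ell$ are negligible. Now (6), (8) and (14) give

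$$\mathcal LH\ge\kappa\bar\omega L-C,\qquad\Gamma H\le\bar\sigma^2\kappa^2L^2+C.$$

Since $H/L\to1$ and $\kappa\bar\omega=\bar\sigma^2\kappa^2=2\Lambda$, inequality (12) follows.

*d. Convergence.* By (12), the function $V=H^{-\gamma}$ satisfies

$$\mathcal LV\le-\alpha V,\qquad\alpha=\gamma(1-2\gamma)\Lambda,$$

on some set $\{0<r\le\delta_\gamma\}$. By Proposition 3 the goal is never reached. So $e^{\alpha t}V$, stopped at $r=\delta_\gamma$, is a nonnegative supermartingale. By (13), $V$ is comparable with $L^{-\gamma}$. This gives stability in probability.

From a small enough ball, the solution therefore stays in $\{r<\delta_\gamma\}$ forever with probability at least $1/2$. On that event $e^{\alpha t}V$ is almost surely bounded. After each failure, Lemma 2 returns the solution to the small ball, so some trial succeeds almost surely. Hence

$$\liminf_{t\to\infty}\frac1t\log L_t\ge\frac\alpha\gamma=(1-2\gamma)\Lambda.$$

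The feedback does not depend on $\gamma$. Let $\gamma\downarrow0$ and combine with (9). ∎

## 5 Application to a Wheeled Mobile Robot

The main simulation in [1] has $\sigma=0.6$, $s=0.06$ and $\bar\omega=\pi/2$. Its CLF is

$$V=p_1(r^2-\beta a^2),\qquad\beta=\frac{p_2^2}{p_1p_3}\in(0,1).\tag{16}$$

Where $a=0$ and $r\le r_g$, both inputs drop out and $\mathcal LV=-(\beta\bar\sigma^2-2s^2)V$. An inequality $\mathcal LV\le-\lambda V$ for this family thus requires $\lambda<\sigma^2-s^2$, whatever the turning bound. Table 1 compares this with (7).

**Table 1.** Mean-square rates for the robot of [1].

| Quantity | Value |
|---|---|
| Rate certified by (16) with $\beta=0.1$, as in [1] | at most $0.0292$ |
| Rate certified by any function (16) | below $0.3564$ |
| Optimal rate $\lambda^*$ | about $7.14$ |

By Theorem 2, a positive rate is achievable if and only if $s^4<\sigma^4+\bar\omega^2$, whereas (16) needs $s<\sigma$. The bound $\lambda^*$ applies to every MPC, for any horizon, cost and triggering rule. Fast sampling loses nothing in the limit.

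**Proposition 4.** *Let $d=2$. Every $\lambda<\lambda^*$ is achieved by turning at the constant rate $\bar\omega$ and applying a linear speed feedback through sample-and-hold with a small enough period.*

*Proof.* Fix $\lambda<\lambda'<\lambda^*$, and put

$$\zeta=a-\frac{\bar\omega}{\bar\sigma^2}\,b,\qquad V=b^2+\varepsilon\zeta^2,\qquad\boldsymbol\omega=\bar\omega\mathbf e^\perp,\qquad v=-K\zeta.$$

Where $\zeta=0$, (5) gives $\mathcal LV\le-(\lambda^*-C\varepsilon)V$. The speed contributes $-2K\varepsilon\zeta^2$. Choose $\varepsilon$ small and then $K$ large. Compactness gives $\mathcal LV\le-\lambda'V$, as in Theorem 2.

Now hold $v=-K\zeta_0$ on $[0,\tau]$, where $\tau\le1$. On this interval,

$$\mathcal LV\le-\lambda'V+Cr|\zeta-\zeta_0|,\qquad Er_t^2\le Cr_0^2,\qquad E|\zeta_t-\zeta_0|^2\le C\tau r_0^2.$$

Hence $EV_\tau\le(e^{-\lambda'\tau}+C\tau^{3/2})V_0\le e^{-\lambda\tau}V_0$ for small $\tau$. Iterating over the sampling intervals proves the claim. ∎

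We finally add obstacles. The almost sure safety argument in [1] adapts a theorem that So, Clark and Fan [17] later showed to be false. For $s=0$, Theorem 1 gives a valid guarantee.

Let $D$ be the union of the obstacles, assume that $\mathbb R^2\setminus\bar D$ is connected, and take $X=(\mathbb R^2\setminus\bar D)\times S^1$. The fields $h=\sigma\partial_\theta$ and $g_1=\bar v(\cos\theta,\sin\theta,0)$ satisfy (A1) and (A2). The robot can therefore reach any free pose exactly, in almost surely finite time, without steering and with zero probability of collision.

The same holds for a robot pulling any number of trailers, since that system is bracket generating [18]. In that case the safe set must be open and connected, and must not restrict the noisy heading.

## 6 Conclusion

Exponential convergence under persistent heading noise can be improved to different degrees, depending on how it is measured. In mean square the limit is $\lambda^*$. Along sample paths, a planar vehicle parks in expected time of order $r_0+\rho_0^{2/3}$ near the goal. A spatial vehicle never parks, and its best doubly exponential exponent is $\Lambda$. Exact reachability extends to all driftless bracket-generating systems with one complete noise field.

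The controllers of Theorems 1, 3 and 4 use exact measurements and have no minimum inter-execution time. The best pathwise rates under such a constraint, and the leading constant in Theorem 3, are not determined here.
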